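# Bipartite entanglement of large mixed states: volumes and phase transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading exponential order, the Hilbert–Schmidt volume of the mixed states on $\mathbb C^N\otimes\mathbb C^M$ ($N\le M$, $N\to\infty$) with a given entanglement. Entanglement is measured by the convex roof of the local purity, or by the entanglement of formation divided by $\ln N$. For the convex roof of the purity we locate two phase transitions, at $(8/3\pi)^4$ and at $4/[9(\pi-2)^2]$. The entropy is explicit above the second value and is given by a spectral variational formula below it. Towards maximal entanglement, optimal decompositions need an unbounded number of distinct levels of entanglement. At any fixed global purity $x\in(0,1)$, the first order transition of pure states survives, with its inverse temperature divided by $\sqrt x$.

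## Introduction

How many states of a large bipartite system have a given entanglement? For pure states the answer is well understood. Lubkin and Page found the typical value [2]. The whole distribution was later obtained from the Coulomb gas of Schmidt coefficients, which undergoes several phase transitions [3–5].

For mixed states the question goes back to the study of the volume of separable states [7]. De Pasquale's thesis [1] and the paper [6] formulated it as a problem of statistical mechanics at fixed global purity. They identified the correct energy as the convex roof of the local purity. This involves an optimization over all decompositions of the state, so they computed instead moments of the local purity itself, which is not an entanglement measure. The thesis closes by asking what becomes of the entanglement phase transitions for mixed states.

Other work describes typical states or states of small Schmidt number. The volume radii of the separable states, and of the states of bounded Schmidt number, are known up to constant factors [8]. The typical entanglement of formation of a random induced state is estimated in [9] when the environment is much smaller or much larger than the system. The separability threshold is studied in [10], and the typical relative entropy of entanglement is found up to an additive constant in [11]. To our knowledge, the exponential rate of the volume at a prescribed convex-roof entanglement has not been determined.

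We determine this rate for the Hilbert–Schmidt measure, both without constraint and at a fixed global purity $x\in(0,1)$. The difficulty is that entanglement depends on the eigenvectors, and atypical eigenvectors have a cost of the same order as atypical eigenvalues. We show that they never give a larger volume. The convex roof is close to a maximum of relatively few concave functions, and the Brunn–Minkowski inequality replaces each of these by a unitarily invariant one.

The proof uses three older ideas: the link between convex roofs and fidelity [12], Maurey's sampling method [13], and symmetrization in the manner of Anderson and Mudholkar [14]. The weight $(\mathrm{Tr}\sqrt\rho)^2/NM$ used below also occurs in the reflected entropy of random states [22]. Our two explicit branches solve the saddle point equation of the pure-state gas of Rényi index $1/2$; see [5] for general index.

In Sec. 1 we define the model and state the results. In Sec. 2 we eliminate the eigenvectors. Secs. 3 and 4 treat positive and negative temperatures, and Sec. 5 the transitions and the optimal decompositions. In Sec. 6 we fix the global purity, and in Sec. 7 we consider the entanglement of formation.

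## 1. The model

Let $L=NM$. All limits are for $N\to\infty$, with arbitrary $M=M(N)\ge N$. Let $\mathfrak S$ be the set of states and $\mathbb P$ the normalized Lebesgue (Hilbert–Schmidt) measure on it. Let $\mathbb P_x$ be the normalized surface measure on $\mathfrak S_x=\{\rho\in\mathfrak S:\mathrm{Tr}\rho^2=x\}$. These are the measures of [1].

We regard a vector $\varphi$ as an $N\times M$ matrix, with local purity $\pi_A(\varphi)=\mathrm{Tr}(\varphi\varphi^\dagger)^2/\|\varphi\|^4$. Its Schmidt coefficients are the eigenvalues of $\varphi\varphi^\dagger/\|\varphi\|^2$. The energy of a positive operator $\rho$ is
$$\bar\pi(\rho)=\max\Big\{\sum_i\|\varphi_i\|^2\pi_A(\varphi_i):\ \sum_i|\varphi_i\rangle\langle\varphi_i|=\rho\Big\}.$$
It is homogeneous and superadditive. A state is separable exactly when $\bar\pi=1$, and small values mean large entanglement.

Let $\nu_\rho$ be the empirical eigenvalue distribution of $L\rho$. It belongs to the weakly compact set $\mathcal M$ of probability measures $\nu$ on $[0,\infty)$ with mean $\langle\lambda\rangle_\nu\le1$. Define
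$$S(\nu)=\frac12+\iint\ln|\lambda-\lambda'|\,d\nu\,d\nu,\qquad R(\nu)=\sup\sum_j\frac{\langle\sqrt{g_j}\rangle_\nu^4}{\langle g_j\rangle_\nu}.$$
The supremum is over finite families of functions $g_j\ge0$ with $\sum_jg_j(\lambda)\le\lambda$, and $0/0=0$. We call $R$ the *spectral roof*. The entropy is
$$s(p)=\max\{S(\nu):\nu\in\mathcal M,\ R(\nu)=p\}.$$
The values $R=0$ and $R=1$ force a point mass, so $s(0)=s(1)=-\infty$.

**Theorem 1 (volume).** *The function $s$ is finite and strictly concave on $(0,1)$. Its maximum is $0$, attained at $p_0=(8/3\pi)^4\simeq0.519$. For every interval $J\subset[0,1]$ of positive length,*
$$\lim L^{-2}\ln\mathbb P(\bar\pi\in J)=\sup_Js .$$

By Varadhan's lemma, $L^{-2}\ln\mathbb E\,e^{-\beta L^2\bar\pi}\to\max_p[s(p)-\beta p]$. Positive temperatures therefore correspond to $p<p_0$.

**Theorem 2 (phases).** *Let $p_c=4/[9(\pi-2)^2]\simeq0.341$ and $t_c=(3\pi-8)/(\pi-2)$.*

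*(a) On $[p_c,p_0]$ the entropy is parametrized by $t\in[0,t_c]$:*
$$p(t)=\Big[\frac{4(4-t)^2}{3\pi^2(3-t)}\Big]^2,\qquad s=\hat s(t):=-\frac t3-\frac{t^2}6-\ln\Big(1-\frac t3\Big).\tag{1}$$

*(b) On $(p_0,1)$ it is parametrized by $b\in(0,1)$:*
$$p=\frac{z_1^4}{z_2^2},\qquad s=\ln\frac{1-b}{4z_2}+\frac{2E-\pi z_1}{D}.\tag{2}$$
*Here $K,E$ are the complete elliptic integrals of modulus $\sqrt{1-b}$, and*
$$D=(1+b)K-2E,\quad z_2=\frac{(3+2b+3b^2)K-4(1+b)E}{12D},\quad z_1=\frac{4Kz_2-D}{2\pi}.$$

*(c) The entropy is not analytic at $p_c$. It is $C^\infty$ near $p_0$, but not analytic at $p_0$.*

**Theorem 3 (optimal decompositions).** *Draw $\rho$ from $\mathbb P$ conditioned on $\bar\pi\le p$, where $0<p<p_0$.*

*(a) Let $p\ge p_c$, and let $(e_i)$ be an orthonormal product basis. The decomposition $\varphi_i=\sqrt\rho\,e_i$ satisfies $\sum_i\|\varphi_i\|^2(\sqrt{\pi_A(\varphi_i)}-\sqrt p)^2\to0$ in probability. In particular, it is asymptotically optimal.*

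*(b) For every $k$ and every sufficiently small $p$ (depending on $k$) there is $\delta>0$ such that the following holds with probability tending to one. Every decomposition with average purity at least $\bar\pi(\rho)-\delta$ satisfies*
$$\sum_i\|\varphi_i\|^2\,\mathrm{dist}\big(\sqrt{\pi_A(\varphi_i)},\Gamma\big)^2\ge\delta$$
*for every set $\Gamma\subset[0,1]$ of $k$ points.*

**Theorem 4 (fixed global purity).** *Fix $x\in(0,1)$. Put $\mu=\sqrt x$, $p_-=(1-\mu)p_0$ and $p_+=p_-+\mu$. Then*
$$\begin{aligned}
L^{-2}\ln\mathbb P_x(\bar\pi\le p)&\to s\big(p/(1-\mu)\big), &&0<p\le p_-,\\
L^{-1}\ln\mathbb P_x(\bar\pi\ge p)&\to\ln\big(1-\sqrt{(p-p_-)/\mu}\big), &&p_-<p<p_+,\\
L^{-2}\ln\mathbb P_x(\bar\pi\ge p)&\to s\big((p-\mu)/(1-\mu)\big), &&p_+\le p<1 .
\end{aligned}$$
*Moreover, for every real $\beta$,*
$$L^{-1}\ln\mathbb E_x\,e^{-\beta L\bar\pi}\to-\beta p_-+\max_{0\le q<1}\big[\ln(1-q)-\beta\mu q^2\big].\tag{3}$$
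*This limit has a first order transition at $\beta=\beta_-/\sqrt x$, where $\beta_-\simeq-2.455$ is the pure-state value.*

Finally, let $E_F$ be the entanglement of formation, in natural units, and put $Y=1-E_F/\ln N$.

**Theorem 5 (entanglement of formation).** *For every interval $J\subset[0,1]$ of positive length, $L^{-2}\ln\mathbb P(Y\in J)\to\sup_Js_F$, where*
$$s_F(y)=\begin{cases}\ln(\pi^2y/4)-\frac12,&y\le6/\pi^2,\\ s(y^2),&y\ge6/\pi^2 .\end{cases}$$

Since $36/\pi^4>p_c$, this entropy is explicit on its whole range.

## 2. From the convex roof to the spectrum

We first put the two roofs in parallel variational forms. We then compare them, both in volume and along unitary orbits.

### 2.1 The spectral roof

A *level set* is a finite set $\Gamma\subset[0,1]$ containing $0$. Put
$$w_\Gamma(y)=\max_{a\in\Gamma}(2ay-a^2)=y^2-\mathrm{dist}(y,\Gamma)^2 .$$
Define $\bar\pi_\Gamma$ like $\bar\pi$, with $w_\Gamma(\sqrt{\pi_A})$ in place of $\pi_A$. Similarly, let
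$$R_\Gamma(\nu)=\sup\sum_j\langle g_j\rangle\,w_\Gamma\big(\langle\sqrt{g_j}\rangle^2/\langle g_j\rangle\big).$$
Both quantities are $2$-Lipschitz in $\Gamma$ for the Hausdorff distance. They are at most $\bar\pi$ and $R$ respectively, and within $\varepsilon^2$ of them if $\Gamma$ is $\varepsilon$-dense.

Pieces with the same optimal $a$ can be merged, because $\langle\sqrt{g+g'}\rangle^2\ge\langle\sqrt g\rangle^2+\langle\sqrt{g'}\rangle^2$. Hence
$$R_\Gamma(\nu)=\sup_{\sum g_a\le\lambda}\ \sum_{a\in\Gamma}\big[2a\langle\sqrt{g_a}\rangle^2-a^2\langle g_a\rangle\big].\tag{4}$$

For a finite measure $m$ on $[0,1]$, of mass $|m|$, set
$$W_m(\lambda)=\inf_{h>0}\Big[\lambda h+\int\frac{2a}{a^2+h}\,dm(a)\Big],\qquad G(m,\nu)=\langle W_m\rangle_\nu-|m| .$$
The function $G$ is concave in $m$ and affine in $\nu$.

**Lemma 1.** *The function $G$ is jointly weakly continuous for $\nu\in\mathcal M$ and bounded $|m|$. Moreover,*
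$$R_\Gamma(\nu)=\max_{\mathrm{supp}\,m\subset\Gamma}G(m,\nu),\qquad R(\nu)=\max_mG(m,\nu),$$
*and both maxima are attained with $|m|\le2$. Thus $R_\Gamma$ and $R$ are continuous and convex on $\mathcal M$.*

*Proof.* Restricting $h$ to $[\eta,1/\eta]$ changes $W_m(\lambda)$ by at most $\eta(\lambda+2|m|)$. Hence $W$ is jointly continuous in $(m,\lambda)$. Also $0\le W_m(\lambda)\le\sqrt{8|m|\lambda}$, which is uniformly integrable on $\mathcal M$. This proves the continuity of $G$.

Mass at $a=0$ only lowers $G$, so take $m=\sum_a2ac_a\delta_a$. We have
$$\max_{g\ge0}\big[4a\sqrt{cg}-(a^2+h)g\big]=\frac{4a^2c}{a^2+h},\qquad\text{attained at }g=\frac{4a^2c}{(a^2+h)^2}.$$
Lagrange duality at each $\lambda$, with multiplier $h$, therefore gives
$$G(m,\nu)=\max_{\sum g_a\le\lambda}\ \sum_a\big[4a\sqrt{c_a}\langle\sqrt{g_a}\rangle-2ac_a-a^2\langle g_a\rangle\big].\tag{5}$$
For given $g$ the best choice is $c_a=\langle\sqrt{g_a}\rangle^2$. It yields (4) and has $\sum c_a\le1$. Density of the finitely supported measures and compactness finish the proof. ∎

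Two consequences will be useful. First, $R=\max_mG$ holds for all measures of finite mean. Indeed, dilating $\nu$ by $u$ multiplies $R$ by $u$, and does the same to $G$ if $m$ is replaced by $um$. Such a dilation adds $\ln u$ to $S$.

Second, let $\lambda,h\ge0$ be random variables, with $\lambda$ of law $\nu$. Inserting $h$ in the definition of $W_m$ shows that
$$\mathbb E\frac{2a}{a^2+h}\le1\ \text{ for all }a\in(0,1]\quad\Longrightarrow\quad R(\nu)\le\mathbb E\,\lambda h.\tag{6}$$

### 2.2 Two bounds for the convex roof

**Lemma 2.** *Every state satisfies $\bar\pi(\rho)\ge R(\nu_\rho)$.*

*Proof.* For $\omega\ge0$ use the decomposition $\varphi_i=\sqrt\omega\,e_i$. Let $q_i$ be the largest Schmidt coefficient of $\varphi_i$. Since $e_i$ is a product vector,
$$\sum_i\|\varphi_i\|^2q_i\ge\sum_i\langle e_i|\sqrt\omega|e_i\rangle^2\ge(\mathrm{Tr}\sqrt\omega)^2/L.\tag{7}$$
As $\pi_A(\varphi_i)\ge q_i^2$, Cauchy–Schwarz gives $\bar\pi(\omega)\ge(\mathrm{Tr}\sqrt\omega)^4/(L^2\,\mathrm{Tr}\,\omega)$. Apply this to $\omega_j=g_j(L\rho)/L$ and use superadditivity. ∎

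For the upper bound we use the fidelity $f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. It is jointly concave and homogeneous, hence superadditive. It is additive over direct sums and does not decrease under channels. We also use the Powers–Størmer inequality $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1$. See [15] for these facts.

For a family $\sigma=(\sigma_a)_{a\in\Gamma}$ of positive operators, define
$$\Phi_\sigma(\rho)=\max_{\rho_a\ge0,\ \sum\rho_a=\rho}\ \sum_{a\in\Gamma}\big[4a\,f(\rho_a,\sigma_a)-2a\,\mathrm{Tr}\,\sigma_a-a^2\,\mathrm{Tr}\rho_a\big].$$
Call $\sigma$ *normalized* if $\sum_a\mathrm{Tr}\,\sigma_a\le1$.

**Lemma 3.**

*(i) $\Phi$ is jointly concave and homogeneous in $(\rho,\sigma)$, and invariant under simultaneous unitary conjugation.*

*(ii) If every $\sigma_a$ is a multiple of the identity, then $\Phi_\sigma(\rho)\le R_\Gamma(\nu_\rho)$.*

*(iii) For normalized $\sigma,\sigma'$, and $\rho,\rho'$ of trace at most one,*
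$$|\Phi_\sigma(\rho)-\Phi_{\sigma'}(\rho')|\le6\|\sqrt\rho-\sqrt{\rho'}\|_2+8\Big(\sum_a\|\sqrt{\sigma_a}-\sqrt{\sigma'_a}\|_2^2\Big)^{1/2}.$$

*(iv) For every projection $Q$, $\ \Phi_\sigma(\rho)\le\Phi_{Q\sigma Q}(Q\rho Q)+\mathrm{Tr}(I-Q)\rho$.*

*Proof.* Part (i) is inherited from $f$.

For (ii), apply to each $\rho_a$ the trace-preserving conditional expectation onto functions of $\rho$. This channel fixes $\rho$ and $I$, so we may assume $\rho_a=g_a(L\rho)/L$. With $\sigma_a=c_aI/L$ we obtain (5).

For (iii), write $\rho_a=\sqrt\rho\,E_a\sqrt\rho$ with $E_a\ge0$ and $\sum E_a=I$. Then $f(\rho_a,\sigma_a)=\|\sqrt{\sigma_a}\sqrt\rho\sqrt{E_a}\|_1$. Use the same $E_a$ for $\rho'$. By Hölder and Cauchy–Schwarz, the fidelity terms change by at most $4$ times each of the two distances. The trace terms add at most $2$ and $4$ times these distances, respectively.

For (iv), pinch every $\rho_a$ and $\sigma_a$ with $Q$ and $I-Q$. This bounds $\Phi$ by the sum of its values on the two blocks. On the second block use $\Phi_\sigma(\omega)\le\mathrm{Tr}\,\omega$. This follows from $2f(\omega_a,\sigma_a)\le\mathrm{Tr}\,\omega_a+\mathrm{Tr}\,\sigma_a$ and $2a-a^2\le1$. ∎

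**Lemma 4.** *For every $\Gamma$ and $\varepsilon>0$ there is a set $\mathcal N$ of normalized families such that*
$$\ln|\mathcal N|\le C_{\Gamma,\varepsilon}L^2/N,\qquad\bar\pi_\Gamma\le\max_{\sigma\in\mathcal N}\Phi_\sigma+10\varepsilon\quad\text{on }\mathfrak S.$$

*Proof.* Put $\kappa=\lceil\varepsilon^{-2}\rceil$ and take an optimal decomposition $(\varphi_i)$ for $\bar\pi_\Gamma$. Let $v_i$ consist of the $\kappa$ largest Schmidt terms of $\varphi_i$, and write
$$\langle v_i|\varphi_i\rangle=\|v_i\|^2=y_i\|\varphi_i\|^2.$$
The remaining Schmidt coefficients are at most $1/\kappa$, so $\sqrt{\pi_A(\varphi_i)}\le y_i+\varepsilon$.

Let $a_i$ attain the maximum in $w_\Gamma(\sqrt{\pi_A(\varphi_i)})$. Set
$$\rho_a=\sum_{i:a_i=a}|\varphi_i\rangle\langle\varphi_i|,\qquad\sigma_a=\sum_{i:a_i=a}|v_i\rangle\langle v_i|.$$
Superadditivity gives $f(\rho_a,\sigma_a)\ge\mathrm{Tr}\,\sigma_a$. Therefore
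$$\Phi_\sigma(\rho)\ge\sum_i\|\varphi_i\|^2(2a_iy_i-a_i^2)\ge\bar\pi_\Gamma(\rho)-2\varepsilon .$$

It remains to discretize $\sigma$. The operator $\bigoplus_a\sigma_a$ is the expectation of a random operator $|a\rangle\langle a|\otimes|v\rangle\langle v|$, where $\|v\|\le1$ and $\mathrm{rank}\,v\le\kappa$. The mean of $n$ independent copies has mean square Hilbert–Schmidt error at most $1/n$. Its mean trace norm error is thus at most $\sqrt{|\Gamma|L/n}$. For $n=\lceil4|\Gamma|L/\varepsilon^4\rceil$, some realization has error at most $\varepsilon^2/2$.

Each $v$ is the product of an $N\times\kappa$ contraction and a $\kappa\times M$ matrix in the Hilbert–Schmidt unit ball. The volumetric bound gives an $\varepsilon^2/4$-net of such vectors, of size $e^{C\kappa M}$. Rounding the $n$ samples to it gives total error at most $\varepsilon^2$, with
$$\ln|\mathcal N|\le n(\ln|\Gamma|+C\kappa M)\le C'\kappa L^2/N.\tag{8}$$
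The constants here do not depend on $\kappa$. Lemma 3(iii) completes the proof. ∎

### 2.3 Integrating out the eigenvectors

The next inequality is the central step.

**Proposition 5.** *For every family $\sigma$ and every $p$,*
$$\mathbb P(\Phi_\sigma\ge p)\le\mathbb P(R(\nu_\rho)\ge p).\tag{9}$$
*Consequently, for every $\varepsilon>0$,*
$$\mathbb P(R(\nu_\rho)\ge p)\le\mathbb P(\bar\pi\ge p)\le e^{C_\varepsilon L^2/N}\,\mathbb P(R(\nu_\rho)\ge p-\varepsilon).$$

*Proof.* Let $\mathcal K_\sigma=\{\rho\in\mathfrak S:\Phi_\sigma(\rho)\ge p\}$. This is a compact convex set, which we may assume nonempty. Averaging $U\sigma U^\dagger$ over the $L^2$ Weyl unitaries gives the family $\bar\sigma_a=(\mathrm{Tr}\,\sigma_a)I/L$. By Lemma 3(i), the Minkowski average satisfies
$$L^{-2}\sum_UU\mathcal K_\sigma U^\dagger\subset\mathcal K_{\bar\sigma}.$$
All summands have the same volume. The Brunn–Minkowski inequality therefore gives $\mathbb P(\mathcal K_\sigma)\le\mathbb P(\mathcal K_{\bar\sigma})$, and Lemma 3(ii) gives (9).

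The second assertion follows from Lemma 2, from Lemma 4 with a fine $\Gamma$, and from a union bound. ∎

We next record a truncation fact. Let $\nu$ have mean exactly one, and let $\eta>0$. Choose $\Lambda$ with $\langle\min(\lambda,\Lambda)\rangle_\nu>1-\eta$. For every state with $\nu_\rho$ close enough to $\nu$, the operator $\omega=\min(\rho,\Lambda/L)$ satisfies
$$\|\omega\|\le\Lambda/L,\qquad\|\rho-\omega\|_1\le\eta.\tag{10}$$

**Proposition 6.** *Let $\nu$ have mean one and let $\delta>0$. There are a neighbourhood $O$ of $\nu$ and $c>0$ such that the following holds for large $N$. If $\nu_\rho\in O$ and $U$ is Haar distributed, then with probability at least $1-e^{-cL^2}$,*
$$\bar\pi_\Gamma(U\rho U^\dagger)\le R_\Gamma(\nu)+\delta\ \text{ for all }\Gamma,\qquad|\bar\pi(U\rho U^\dagger)-R(\nu)|\le\delta .$$

*Proof.* By Lipschitz continuity in $\Gamma$, it suffices to treat finitely many level sets, and hence one. Take $\omega$ from (10). Replacing $\rho$ by $\omega$ changes each $\Phi_\sigma$, $\sigma\in\mathcal N$, by at most $6\sqrt\eta$. By concavity in $\sigma$,
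$$\mathbb E\,\Phi_\sigma(U\omega U^\dagger)\le\Phi_{\bar\sigma}(\omega)\le R_\Gamma(\nu_\omega)\le R_\Gamma(\nu_\rho).$$

A function on $U(L)$ that is $\ell$-Lipschitz in Hilbert–Schmidt norm exceeds its mean by $\eta$ with probability at most $e^{-c_0L\eta^2/\ell^2}$, with $c_0$ universal [16]. By Lemma 3(iii) we may take $\ell=12\sqrt{\Lambda/L}$. The resulting bound is $e^{-c_1L^2}$, and it survives the union over $\mathcal N$.

Lemma 4 and the continuity of $R_\Gamma$ now give the first assertion. The second follows by taking the supremum over $\Gamma$ and using Lemma 2. ∎

### 2.4 The Coulomb gas

We use the theorem of Hiai and Petz [17]. Let $Z$ be an $L\times L$ standard complex Gaussian matrix. The empirical eigenvalue distribution $\hat\nu$ of $ZZ^\dagger/L$ obeys a large deviation principle at speed $L^2$, with good rate function
$$\mathcal I(\nu)=\langle\lambda\rangle-1-S(\nu).$$
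This function vanishes only at the Marchenko–Pastur law $\nu_{\rm MP}$ on $[0,4]$. In particular $S\le0$ on $\mathcal M$, with equality only at $\nu_{\rm MP}$. We also use the standard facts that $S$ is upper semicontinuous on $\mathcal M$ and strictly concave where finite [17, 18].

**Lemma 7.** *For closed $\mathcal C\subset\mathcal M$,*
$$\limsup L^{-2}\ln\mathbb P(\nu_\rho\in\mathcal C)\le\max_{\mathcal C}S.$$
*For every neighbourhood $O$ of a measure $\nu$ of mean one,*
$$\liminf L^{-2}\ln\mathbb P(\nu_\rho\in O)\ge S(\nu).$$

*Proof.* The state $\rho=ZZ^\dagger/\mathrm{Tr}ZZ^\dagger$ has law $\mathbb P$. It is independent of the gamma variable $T=\mathrm{Tr}ZZ^\dagger/L^2$, whose rate function is $\tau-1-\ln\tau$. The measure $\hat\nu$ is $\nu_\rho$ dilated by $T$.

If $\nu_\rho$ is near $\nu$ and $T$ is near $\tau$, then $\hat\nu$ is near the dilation of $\nu$ by $\tau$. By independence, the upper exponent of $\mathbb P(\nu_\rho\in O)$, as $O$ shrinks to $\nu$, is at most $S(\nu)+\tau(1-\langle\lambda\rangle)$. Let $\tau\to0$ and use compactness.

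For the lower bound fix $\delta>0$. For a small neighbourhood $O'$ of $\nu$, the event $\hat\nu\in O'$ implies $T>1-\delta$ and has exponent at least $S(\nu)$. Tilting by $e^{L^2T/2}$ doubles $ZZ^\dagger$, so
$$\Pr(\hat\nu\in O',\,T\ge1+\delta)\le e^{-L^2(1+\delta)/2}\,2^{L^2}\Pr(\hat\nu\text{ dilated by }2\text{ lies in }O').$$
As $O'$ shrinks, the exponent of the right side becomes at most $S(\nu)-\delta/2$. We may therefore impose $|T-1|<\delta$ at no cost. For small $\delta$ and $O'$ this implies $\nu_\rho\in O$. ∎

Measures of smaller mean are reached by approximation. Let $u_T$ be the uniform law on $[0,T]$, so that $S(u_T)=\ln T-1$. If $\langle\lambda\rangle_\nu<1$, put $\nu^{(r)}=(1-r)\nu+r\,u_{T_r}$, with $T_r$ chosen to give mean one. As $r\to0$ we have $\nu^{(r)}\to\nu$ and $T_r\to\infty$, while
$$S(\nu^{(r)})\ge(1-r)S(\nu)+r(\ln T_r-1).\tag{11}$$

We can now prove the limit in Theorem 1. Lemma 7, Proposition 6 and (11) give
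$$\liminf L^{-2}\ln\mathbb P(|\bar\pi-R(\nu)|\le\delta)\ge S(\nu)\qquad\text{for all }\nu\in\mathcal M,\ \delta>0.$$
By Lemma 2, Proposition 5 and Lemma 7, the exponents of $\mathbb P(\bar\pi\le p)$ and $\mathbb P(\bar\pi\ge p)$ are at most
$$s_\le(p)=\max_{R\le p}S\qquad\text{and}\qquad s_\ge(p)=\max_{R\ge p}S,$$
respectively. These bounds match once $s$ is known to be finite and concave on $(0,1)$. We prove this in the next two sections.

## 3. Positive temperatures

We begin with a criterion under which the single piece $g=\lambda$ is optimal in $R$. We then solve the gas down to $p_c$, and establish the properties needed below $p_c$.

### 3.1 A single level

Write $z=\sqrt\lambda$, and put
$$z_1=\langle z\rangle,\quad z_2=\langle z^2\rangle,\quad a_0=z_1^2/z_2,\quad z_*=2z_2/z_1,\quad P=z_1^4/z_2 .$$

**Lemma 8.** *Let $\nu$ have a density $\varrho$ supported on an interval where $z\le z_*$. Suppose that $\lambda\varrho(\lambda)$ is log-concave as a function of $z$, or as a function of $\lambda$. Then $h=a_0^2(z_*/z-1)$ satisfies the hypothesis of (6), and $R(\nu)=\langle\lambda h\rangle=P$.*

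*Proof.* Clearly $\langle\lambda h\rangle=P\le R(\nu)$, so only the hypothesis of (6) needs checking. Put $y=2z/z_*\in[0,2]$. Let $\hat{\mathbb E}$ denote the average with weight $z/z_1$, so that $\hat{\mathbb E}y=1$. For $a=\theta a_0$,
$$\Big\langle\frac{2a}{a^2+h}\Big\rangle=\hat{\mathbb E}\,\chi(y),\qquad\chi(y)=\frac{2\theta}{2+(\theta^2-1)y}.$$
The function $\chi$ is convex on $[0,2]$. Under the arcsine law on $[0,2]$, which also has mean one, its average is exactly $1$.

We compare the two laws by the cut criterion [19]. The ratio of the weighted density to the arcsine density is proportional to $\lambda\varrho(\lambda)\sqrt{y(2-y)}$. This is log-concave in $z$ or in $\lambda$, so the ratio exceeds one exactly on an interval. Subtract from $\chi$ the affine function that agrees with it at the ends of that interval. The remainder is nonpositive inside the interval and nonnegative outside. Since the two laws have the same mass and mean, $\hat{\mathbb E}\chi\le1$. ∎

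### 3.2 The gapless branch

For $0\le t\le4/3$ let $\nu_t$ be the law of $z^2$, where $z\in[0,1]$ has density
$$n_t(z)=\frac2\pi\Big[2(1-t)\sqrt{1-z^2}+t\,\mathrm{arcsech}\,z\Big].$$
This combines the semicircle law with the Ullman law [18]. The symmetric version of the latter is the uniform mixture of the arcsine laws on $[-r,r]$, $0<r<1$. We have
$$(zn_t)''=-\frac2\pi\,\frac{t+2(1-t)z^2(3-2z^2)}{z(1-z^2)^{3/2}}\le0,$$
because $0\le z^2(3-2z^2)\le9/8$. Thus $zn_t=2\lambda\varrho$ is concave. It vanishes at both ends, so it is nonnegative. Integration gives
$$z_1=\frac{4-t}{3\pi},\qquad z_2=\frac{3-t}{12},\qquad z_*=\frac{\pi(3-t)}{2(4-t)},\qquad\langle\ln z\rangle=-\ln2-\frac{1+t}2 .$$
We have $z_*\ge1$ exactly when $t\le t_c$. In that case Lemma 8 gives $R(\nu_t)=P$.

Consider the potential $\mathcal U(z)=2\int\ln|z^2-z'^2|\,n_t(z')\,dz'$. The Stieltjes transforms of the semicircle and arcsine laws give
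$$\mathcal U'(z)=8(1-t)(z-\xi)+2\pi t-4t\arctan\xi,\qquad\xi=\sqrt{(z^2-1)_+}\,.$$
Hence $\mathcal U=\mathcal U(0)+V_t$ on $[0,1]$, where $V_t(z)=4(1-t)z^2+2\pi tz$. It follows that
$$S(\nu_t)=\tfrac12\big(1+4\langle\ln z\rangle+\langle V_t\rangle\big)=\hat s(t)+\ln z_2,\qquad P/z_2=p(t).$$

To prove global optimality, take $m=2a_0z_1^2\,\delta_{a_0}$. Then $|m|=2P$ and
$$W_m(z^2)=a_0^2\big[2z_*z-z^2+(z-z_*)_+^2\big].$$
Choose the multipliers
$$\beta=\frac{\pi t}{a_0^2z_*}\ge0,\qquad\zeta=4(1-t)+\frac{\pi t}{z_*}=\frac{2(t^2-4t+6)}{3-t}>0 .$$
With these,
$$\tilde V:=\zeta z^2+\beta W_m(z^2)=V_t+\frac{\pi t}{z_*}(z-z_*)_+^2 .$$

We claim that $\mathcal U\le\mathcal U(0)+\tilde V$ on $[0,\infty)$. This is clear on $[0,1]$. On $[1,z_*]$, if this interval is nonempty, we have $\xi\le1$ and so $\arctan\xi\ge\xi/2$. Thus
$$(\tilde V-\mathcal U)'=8(1-t)\xi+4t\arctan\xi\ge0$$
there. The derivative is also nonnegative at $\max(1,z_*)$. Beyond that point $\tilde V'=2\zeta z$ increases while $\mathcal U'$ decreases. This proves the claim.

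By concavity of $S$, every $\nu$ of finite mean therefore satisfies
$$\begin{aligned}S(\nu)-S(\nu_t)&\le\langle\mathcal U\rangle_\nu-\langle\mathcal U\rangle_{\nu_t}\le\langle\tilde V\rangle_\nu-\langle V_t\rangle_{\nu_t}\\&\le\zeta\big(\langle\lambda\rangle_\nu-z_2\big)+\beta\big(R(\nu)-P\big).\end{aligned}$$
The first inequality is strict unless $\nu=\nu_t$. For $\nu=\nu_t$, the second is strict if $t>t_c$. We now dilate by $1/z_2$ and use $\beta P=t(4-t)/6$. This gives
$$S(\nu)\le\hat s(t)+\frac{t(4-t)}{6\,p(t)}\big(R(\nu)-p(t)\big),\qquad\nu\in\mathcal M.\tag{12}$$
For $t\le t_c$, equality holds exactly at the dilation of $\nu_t$ with mean one. For $t_c<t\le4/3$ it never holds.

Since $p'(t)<0$, $p(0)=p_0$ and $p(t_c)=p_c$, this proves Theorem 2(a). The case $t=0$ shows that $R(\nu_{\rm MP})=p_0$.

### 3.3 All positive temperatures

**Lemma 9.** *On $(0,p_0]$ we have $s=s_\le$, and this function is finite and strictly concave. The maximizer $\nu^p$ of $S$ on $\{R\le p\}$ is unique. It satisfies $R(\nu^p)=p$ and has mean one.*

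*Proof.* Dilations of $\nu_{\rm MP}$ show finiteness. Since $R$ is convex and $S$ strictly concave, the maximizer is unique and $s_\le$ is concave. It is negative for $p<p_0$ and zero at $p_0$, hence strictly increasing. So $R(\nu^p)=p$. Different values of $p$ thus have different maximizers, which gives strict concavity.

Suppose that $\nu=\nu^p$ has mean less than one, and consider $\nu^{(r)}$. In a term of (4) for $\nu^{(r)}$, write $\langle\sqrt{g_a}\rangle=\alpha+\alpha'$ and $\langle g_a\rangle=\gamma+\gamma'$. The primed parts are those that come from $r\,u_{T_r}$. Then $\alpha^2\le\gamma$ and $\alpha'^2\le r\gamma'$, so
$$4a\alpha\alpha'\le8r\gamma+a^2\gamma'/2,\qquad2a\alpha'^2\le2r^2\gamma'+a^2\gamma'/2 .$$
Also $\sum_a(2a\alpha^2-a^2\gamma)\le R(\nu)$. Hence $R(\nu^{(r)})\le p+8r$.

Dilating $\nu^{(r)}$ by $p/(p+8r)$ restores the constraint and costs $O(r)$ in $S$. By (11), the gain $r\ln T_r$ is larger for small $r$. This contradicts maximality. ∎

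## 4. Negative temperatures

At negative temperature the spectrum detaches from the origin. Here optimality follows from concavity along monotone rearrangements, as in [20].

Fix $b\in(0,1)$, and let $[\,\cdot\,]$ denote the average over the arcsine law on $[b,1]$. Then
$$[\lambda^{-1/2}]=\frac{2K}\pi,\qquad[\lambda^{1/2}]=\frac{2E}\pi,\qquad[\lambda^{3/2}]=\frac{2}{3\pi}\big(2(1+b)E-bK\big).$$
Since $\lambda$ and $\lambda^{-1/2}$ are negatively correlated, $D>0$.

The potential $V(\lambda)=4(K\lambda-\pi\sqrt\lambda)/D$ satisfies $[V']=0$ and $[\lambda V']=2$. These are the endpoint conditions for Tricomi's equation $2\,\mathrm{p.v.}\!\int\varrho(\lambda')\,d\lambda'/(\lambda-\lambda')=V'(\lambda)$ on $[b,1]$; see [18]. Its solution is the probability density
$$\varrho(\lambda)=\frac{\sqrt{(1-\lambda)(\lambda-b)}}{2\pi}\Big[\frac{V'(\lambda)-V'(\lambda')}{\lambda-\lambda'}\Big]=\frac{\sqrt{(1-\lambda)(\lambda-b)}}{D\lambda}\Big[\frac{\sqrt\lambda}{\sqrt{\lambda'}(\sqrt\lambda+\sqrt{\lambda'})}\Big],$$
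where the average is over $\lambda'$. Call this measure $\nu_b$.

Its Stieltjes transform at $w$ is $\frac12\sqrt{(w-b)(w-1)}\,[V'(\lambda)/(w-\lambda)]$. Expanding at infinity gives $\langle\lambda\rangle=\frac12[\lambda^2V']-\frac{1+b}2$. Tricomi's equation gives $\langle\lambda V'\rangle=1$. These two relations yield the values of $z_2$ and $z_1$ in Theorem 2(b).

On $[b,1]$ the function $V-2\int\ln|\lambda-\lambda'|\,d\nu_b(\lambda')$ is constant. Averaging it over $\nu_b$ and over the arcsine law gives
$$S(\nu_b)=\frac12+\ln\frac{1-b}4+\frac{\langle V\rangle-[V]}2=\ln\frac{1-b}4+\frac{2E-\pi z_1}D .$$

Lemma 8 applies to $\nu_b$. Indeed, the last bracket in $\varrho$ is increasing and concave in $\lambda$, so $\lambda\varrho$ is log-concave in $\lambda$. Moreover, the weighted density of $z$, which is proportional to $\lambda\varrho$, is a nondecreasing multiple of $z\sqrt{1-z^2}$. Its mean $z_2/z_1$ is therefore at least $3\pi/16>1/2$. Thus $z_*>1$ and $R(\nu_b)=P$.

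With $h$ from Lemma 8 we can write
$$V'=\zeta+\beta h,\qquad\beta P=-\pi z_1/D<0,\qquad\zeta z_2=1-\beta P>0 .$$
Let $\nu$ have finite mean, and let $T$ be the nondecreasing map carrying $\nu_b$ to $\nu$. Then
$$\iint\frac{T(\lambda)-T(\lambda')}{\lambda-\lambda'}\,d\nu_b\,d\nu_b\le\langle TV'\rangle_{\nu_b}.$$
For Lipschitz $T$ this is an equality, by Tricomi's equation. The general case follows by approximation with nondecreasing Lipschitz maps and Fatou's lemma.

Using $\ln u\le u-1$, and then $R(\nu)\le\langle Th\rangle_{\nu_b}$ from (6), we obtain
$$S(\nu)-S(\nu_b)\le\langle(T-\lambda)V'\rangle_{\nu_b}\le\zeta\big(\langle\lambda\rangle_\nu-z_2\big)+\beta\big(R(\nu)-P\big).$$
Let $p_b,s_b$ be the values in (2). After dilation by $1/z_2$, the inequality reads
$$S(\nu)\le s_b-\frac{\pi z_1}{D\,p_b}\big(R(\nu)-p_b\big),\qquad\nu\in\mathcal M.\tag{13}$$
Equality forces $T$ to be a translation and the means to agree. It therefore holds exactly at the dilation of $\nu_b$ with mean one.

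In particular $b\mapsto p_b$ is injective. It is continuous, and tends to $p_0$ as $b\to0$ and to $1$ as $b\to1$. This proves Theorem 2(b).

By (12) and (13), $s$ has a strict supporting line at every point of $[p_c,1)$. Together with Lemma 9, this gives strict concavity on $(0,1)$ and completes the proof of Theorem 1. ∎

## 5. Phase transitions and the hierarchy of decompositions

### 5.1 The two critical points

Formula (1) defines a function of $p$ that is analytic across $p_c$. It agrees with $s$ to the right of $p_c$. To the left it is strictly larger than $s$, by the strict form of (12). So $s$ is not analytic at $p_c$.

Near $p_0$ put $\ell=\ln(4/\sqrt b)$. The classical expansions of $K$ and $E$ express $K-\ell$ and $E-1$ in the form $b(\ell\alpha(b)+\alpha'(b))$, with $\alpha,\alpha'$ analytic at $0$. Thus $b$, $K-\ell$ and $E-1$, as functions of $1/\ell$, vanish at $0$ with all their derivatives.

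Setting these three quantities to zero in (2) gives exactly (1), with $t=-2/(\ell-2)$. Since $p'(0)\ne0$, the two branches join in a $C^\infty$ way.

Suppose that $s$ were analytic at $p_0$. Then (1), and with it $ps'(p)=t(4-t)/6$, would persist for small $t<0$. By (13) we would have
$$p_b=p\big(2-\sqrt{4+6\pi z_1/D}\,\big)$$
for small $b$. By analyticity in $b$, this would hold on all of $(0,1)$. As $b\to1$ we have $D\to0$, so the right side diverges, whereas $p_b\le1$. This proves Theorem 2(c). ∎

### 5.2 An unbounded number of levels

**Proposition 10.** *Fix $k$. For all sufficiently small $p$,*
$$\sup_{|\Gamma|\le k+1}R_\Gamma(\nu^p)<p.$$

*Proof.* Suppose the inequality fails at $p$. By Lemma 1 and compactness, $G(m,\nu^p)=p$ for some $m=\sum2ac_a\delta_a$ with at most $k$ atoms, all in $(0,1]$.

*Step 1: $|m|=2p$.* Take the optimal $g$ in (5). Each term is at most $\langle\sqrt{g_a}\rangle^4/\langle g_a\rangle$, and these bounds sum to at most $p$. Equality forces $c_a=\langle\sqrt{g_a}\rangle^2=a\langle g_a\rangle$. Hence $p=\sum ac_a=|m|/2$.

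*Step 2: $m$ is the only maximizer of $G(\cdot,\nu^p)$.* For $\lambda>0$ let $h(\lambda)\ge0$ be the unique minimizer in $W_m(\lambda)$. It is positive on a set of positive $\nu^p$-measure. Otherwise $g_a=4c_a/a^2$ almost everywhere, and Step 1 would give $a=2$.

Let $m'$ be any maximizer. It has no mass at $0$. By concavity, $W_{(m+m')/2}=(W_m+W_{m'})/2$ almost everywhere, so $h(\lambda)$ is also a minimizer for $m'$. Where $h(\lambda)>0$, this gives
$$\int\frac{2a\,dm}{(a^2+h)^2}=\lambda=\int\frac{2a\,dm'}{(a^2+h)^2}.$$
The measure $\nu^p$ has no atoms, because $S(\nu^p)$ is finite. The two integrals therefore agree for uncountably many $h>0$. Analyticity and uniqueness of the Stieltjes transform give $m'=m$.

*Step 3: if $\tilde\nu\in\mathcal M$ and $S(\tilde\nu)>s(p)$, then $G(m,\tilde\nu)\ge p$.* The mixture $\nu_\varepsilon=(1-\varepsilon)\nu^p+\varepsilon\tilde\nu$ has $S>s(p)$, and hence $R>p$. Choose $m_\varepsilon$ with $|m_\varepsilon|\le2$ and $G(m_\varepsilon,\nu_\varepsilon)>p$. Since $G(m_\varepsilon,\nu^p)\le p$, we get $G(m_\varepsilon,\tilde\nu)>p$. As $\varepsilon\to0$, every limit point of $m_\varepsilon$ maximizes $G(\cdot,\nu^p)$, and so equals $m$.

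*Step 4: scaling.* The choice $g=T\,1_{\lambda\ge T}$ shows that $\nu^p([T,\infty))\le(p/T)^{1/3}$. Thus $\langle\ln_+(\lambda/p)\rangle\le3$, and
$$s(p)\le\ln p+13/2 .$$

Now suppose the proposition fails along a sequence $p\to0$. By Step 1, along a subsequence $m/p$ converges to a measure $m_0$ with at most $k$ atoms. The function $W_{m_0}$ is then bounded, and it tends to $0$ as $\lambda\to0$.

For small fixed $r$, the measure $\nu'=(1-r)u_r+r\,u_T$ therefore has $G(m_0,\nu')<1$ for every $T$. Choose $T$ so large that $S(\nu')>7$.

For small $p$ in the subsequence, the dilation $\tilde\nu$ of $\nu'$ by $p$ lies in $\mathcal M$. It has $S(\tilde\nu)>s(p)$, while $G(m,\tilde\nu)=p\,G(m/p,\nu')<p$. This contradicts Step 3. ∎

*Proof of Theorem 3.* The conditioning event has exponent $s(p)$ and is contained in $\{R(\nu_\rho)\le p\}$. By Lemmas 7 and 9, $\nu_\rho\to\nu^p$ in conditional probability.

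Under $\mathbb P$ the eigenvectors are Haar distributed, given the spectrum. The exceptional event of Proposition 6 for $\nu=\nu^p$, intersected with $\{\nu_\rho\in O,\ R\le p\}$, thus has exponent at most $s(p)-c$. It is negligible after conditioning. Hence, in conditional probability,
$$\bar\pi\to p,\qquad\bar\pi_\Gamma\le R_\Gamma(\nu^p)+o(1)\ \text{ uniformly in }\Gamma.$$

For (a), inequality (7) shows that the weighted mean of $\sqrt{\pi_A(\varphi_i)}$ is at least $\langle\sqrt\lambda\rangle_{\nu_\rho}^2$. By Sec. 3.2 this tends to $\sqrt p$. The weighted mean of $\pi_A(\varphi_i)$ is at most $p$, and the claim follows by expanding the square.

For (b), let $3\delta$ be the gap in Proposition 10. The sum of squared distances is at least the average purity minus $\bar\pi_{\Gamma\cup\{0\}}$. This is at least $2\delta-o(1)$. ∎

## 6. Fixed global purity

A global purity of order one forces macroscopic eigenvalues. We first separate one such eigenvalue from the sea. We then estimate volumes, and finally recover the first order transition.

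### 6.1 An isolated eigenvalue

**Lemma 11.** *For positive operators of trace at most one,*
$$|\bar\pi(\rho)-\bar\pi(\rho')|\le9\|\rho-\rho'\|_1^{1/2}.$$
*Moreover, let $\psi$ be a unit vector, $0\le\omega\le\Lambda I/L$ and $\mu+\mathrm{Tr}\,\omega\le1$. Then, uniformly for fixed $\Lambda$,*
$$\bar\pi(\mu|\psi\rangle\langle\psi|+\omega)=\mu\,\pi_A(\psi)+\bar\pi(\omega)+o(1).$$

*Proof.* For the first part we follow [21]. Every decomposition has the form $\varphi_i=\sqrt\rho\,u_i$ with $\sum|u_i\rangle\langle u_i|=I$. Use the same $u_i$ for $\rho'$. The gradient of $\|\varphi\|^2\pi_A(\varphi)$ has norm at most $6\|\varphi\|$. The average purity thus changes by at most $6\sqrt2\,\|\sqrt\rho-\sqrt{\rho'}\|_2$.

In the second part, the lower bound is superadditivity. For the upper bound put $Q=I-|\psi\rangle\langle\psi|$, and write a decomposition as $\varphi_i=c_i\psi+\alpha_i$ with $\alpha_i=Q\varphi_i$. Then
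$$\sum|c_i|^2\le\mu+\Lambda/L,\qquad\sum|\alpha_i\rangle\langle\alpha_i|=Q\omega Q.$$
Expand $\mathrm{Tr}(\varphi_i\varphi_i^\dagger)^2/\|\varphi_i\|^2$ and sum over $i$. The two unmixed terms contribute at most $(\mu+\Lambda/L)\pi_A(\psi)+\bar\pi(Q\omega Q)$.

Each of the $14$ mixed terms contains cyclically adjacent factors $\psi$ and $\alpha_i$. It is therefore at most $|c_i|\max(\|\psi^\dagger\alpha_i\|_2,\|\alpha_i\psi^\dagger\|_2)$. Both marginals of $Q\omega Q$ have norm at most $\Lambda/N$. Hence $\sum\|\psi^\dagger\alpha_i\|_2^2$ and $\sum\|\alpha_i\psi^\dagger\|_2^2$ are at most $\Lambda/N$, and the mixed terms total at most $14\sqrt{2\Lambda/N}$.

Finally $\|Q\omega Q-\omega\|_1\le3\Lambda/L$, and the first part applies. ∎

### 6.2 Volumes

For $\mathcal E\subset\mathfrak S_x$ let $\mathcal E^\circ=\{I/L+u(\rho-I/L):\rho\in\mathcal E,\ 0\le u\le1\}$. Then
$$\mathbb P_x(\mathcal E)=\mathbb P(\mathcal E^\circ)/\mathbb P(\mathfrak S_x^\circ).$$
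In this section $C$ denotes constants depending only on $x$.

*Lower bound.* Let $\nu$ have mean one, let $\psi$ be a fixed unit vector, and put
$$\mathcal E=\{\rho\in\mathfrak S_x:|\bar\pi(\rho)-\mu\pi_A(\psi)-(1-\mu)R(\nu)|\le\delta\}.$$
We claim that
$$\liminf L^{-2}\ln\mathbb P(\mathcal E^\circ)\ge\ln(1-\mu)+S(\nu).\tag{14}$$

Let $\mathcal A$ be the set of states $\rho'$ with $\nu_{\rho'}$ close to $\nu$ and $|\bar\pi(\rho')-R(\nu)|\le\eta$. By Lemma 7 and Proposition 6, its exponent is at least $S(\nu)$. By (10), $\|\rho'\|\le2\eta$ on $\mathcal A$ for large $N$. So the state $\mu|\psi\rangle\langle\psi|+(1-\mu)\rho'$ has purity in $[x,x+2\eta]$.

Contracting this state towards $I/L$ by a factor in $[1-C\eta,1]$ brings it to $\mathfrak S_x$. For small $\eta$ the result lies in $\mathcal E$, by (10) and Lemma 11. Thus $\mathcal E^\circ$ contains a homothetic copy of $\mathcal A$ with ratio $(1-C\eta)(1-\mu)$. Letting $\eta\to0$ proves (14).

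*Upper bound.* The shell $u\ge1-1/L$ carries at least half the volume of $\mathcal E^\circ$, so we restrict to it. A point of the shell has the same eigenvectors as the corresponding point of $\mathcal E$. Their purities and their values of $\bar\pi$ differ by $o(1)$.

Fix an integer $r$. For $\rho$ in the shell, let $\tau$ be the part of $\rho$ belonging to its $r$ largest eigenvalues, and let $Q$ project on the remaining eigenvectors. The remaining eigenvalues are at most $1/r$, so
$$(\mathrm{Tr}\,\tau)^2\ge\mathrm{Tr}\,\tau^2\ge x-1/r-o(1).\tag{15}$$

Partition the pairs $(\tau,Q)$ into $e^{O(L\ln L)}$ cells of trace norm diameter at most $L^{-2}$. In each cell fix a representative $(\tau_0,Q_0)$, and put $\theta=\mathrm{Tr}\,\tau_0$. Discarding the null set of singular states, we may assume $\theta<1$. On the cell,
$$\rho''=\frac{\rho-\tau_0+L^{-2}I}{1-\theta+1/L}$$
is a state. Both $Q\rho Q$ and $Q_0\rho Q_0$ are within $O(1/L)$ of $(1-\theta)\rho''$ in trace norm. Since $\rho\mapsto\rho''$ is a homothety, every measurable $\mathcal A\subset\mathfrak S$ satisfies
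$$\mathbb P(\rho\in\text{cell},\ \rho''\in\mathcal A)\le(1-\theta+1/L)^{L^2-1}\,\mathbb P(\mathcal A).\tag{16}$$

Given $\eta>0$, by (15) we can ensure $\theta\ge\mu-\eta$ by taking $r$ large. Use (16) with $\mathcal A=\mathfrak S$, and (14) with $\nu=\nu_{\rm MP}$. They give
$$L^{-2}\ln\mathbb P(\mathfrak S_x^\circ)\to\ln(1-\mu).\tag{17}$$

We now bound the two tails. If $\bar\pi(\rho)\le p$, superadditivity gives $(1-\theta)\bar\pi(\rho'')\le p+o(1)$. If $\bar\pi(\rho)\ge p$, then Lemma 4 with a fine $\Gamma$, together with Lemma 3(iii)–(iv), gives some $\sigma\in\mathcal N$ with
$$\theta+(1-\theta)\,\Phi_{Q_0\sigma Q_0/(1-\theta)}(\rho'')\ge p-\eta .$$
The family in this formula is fixed once the cell and $\sigma$ are, so (9) applies to it. There are $e^{o(L^2)}$ choices of cell and $\sigma$. By (16) and Lemma 7, the two cone volumes have exponents at most
$$\sup_{\theta\ge\mu-\eta}\Big[\ln(1-\theta)+s_\le\Big(\frac{p+\eta}{1-\theta}\Big)\Big],\qquad\sup_{\theta\ge\mu-\eta}\Big[\ln(1-\theta)+s_\ge\Big(\frac{p-\eta-\theta}{1-\theta}\Big)\Big].$$

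Both brackets are nonincreasing in $\theta$. Indeed, for $0<u\le1$ the maps $\lambda\mapsto u\lambda$ and $\lambda\mapsto u\lambda+1-u$ show that
$$s_\le(uq)\ge s_\le(q)+\ln u,\qquad s_\ge(1-u+uq)\ge s_\ge(q)+\ln u .$$
For the second inequality one adds the constant piece $g=1-u$ in $R$.

Letting $\eta\to0$ and using (17) gives the upper bounds in the first and third lines of Theorem 4. The matching lower bounds follow from (14) and the continuity of $s$. For the first line take $\psi$ maximally entangled, and for the third take $\psi$ a product vector.

### 6.3 First order phase transition

Now let $\psi$ be the top eigenvector of $\rho$. By unitary invariance it is uniformly distributed under $\mathbb P_x$. We claim that for each $\delta>0$ there is $c>0$ such that, for large $N$,
$$\mathbb P_x\big(|\bar\pi(\rho)-p_--\mu\pi_A(\psi)|>\delta\big)\le e^{-cL^2}.\tag{18}$$

Fix $\eta>0$ and a small neighbourhood $O$ of $\nu_{\rm MP}$. By (16) and (17), the cells with $\theta\ge\mu+\eta$ have relative volume exponentially small in $L^2$. The same holds for the event that $\nu_{\rho''}\notin O$ or $|\bar\pi(\rho'')-p_0|>\eta$. Indeed, the corresponding set $\mathcal A$ has a negative exponent independent of $r$, and we may take $r$ large in (15).

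Outside these events, the largest eigenvalue is at least $\mathrm{Tr}\,\tau^2/\mathrm{Tr}\,\tau\ge\mu-C\eta$. So $\rho$ is within $C\eta$ of $\mu|\psi\rangle\langle\psi|+(1-\mu)\rho''$ in trace norm. Now (10) and Lemma 11 give (18).

It remains to use the pure-state tail
$$L^{-1}\ln\Pr(\pi_A(\psi)\ge q^2)\to\ln(1-q),\qquad0\le q<1.$$
This was found in [1, 3, 4], and we include a short proof. The squared overlap of $\psi$ with a fixed unit vector exceeds $q$ with probability $(1-q)^{L-1}$. Taking a product vector gives the lower bound.

Conversely, suppose $\pi_A(\psi)\ge q^2$. As in Lemma 4, $\psi$ then has squared overlap at least $q-\varepsilon$ with a unit vector of Schmidt rank at most $\lceil\varepsilon^{-2}\rceil$. These vectors have $\varepsilon$-nets of size $e^{O(M)}=e^{o(L)}$, and a union bound gives the upper bound.

Together with (18), this proves the second line of Theorem 4. Varadhan's lemma then gives (3).

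Let $q_-\simeq0.7153$ be the nonzero solution of $q/(2(1-q))=-\ln(1-q)$, and put $\beta_-=-1/(2q_-(1-q_-))$. The maximizer in (3) is
$$q=0\ \text{ for }\beta\mu>\beta_-,\qquad q=\tfrac12+\tfrac12\sqrt{1+2/(\beta\mu)}\ \text{ for }\beta\mu<\beta_- .$$
The energy therefore jumps by $\sqrt x\,q_-^2$ at $\beta=\beta_-/\sqrt x$. This completes the proof of Theorem 4. ∎

## 7. Entanglement of formation

The argument of Sec. 2 applies to $Y$, with $F(\nu)=\langle\sqrt\lambda\rangle_\nu^2$ in place of $R$. The function $F$ is continuous on $\mathcal M$.

A vector with largest Schmidt coefficient $q$ has entropy at most $\ln2+(1-q)\ln N$. By (7),
$$Y(\rho)\ge F(\nu_\rho)-\ln2/\ln N.$$
This replaces Lemma 2.

For the other direction put $\kappa=\lceil N^{1-\varepsilon}\rceil$. Take an optimal decomposition for $E_F$, and define $v_i,y_i$ as in Lemma 4. The entropy of $\varphi_i$ is at least $(1-y_i)\ln\kappa$. With $\sigma=\sum|v_i\rangle\langle v_i|$ we get
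$$Y(\rho)\le\mathrm{Tr}\,\sigma+\varepsilon\le\Psi_\sigma(\rho)+\varepsilon,\qquad\Psi_\sigma(\rho):=2f(\rho,\sigma)-\mathrm{Tr}\,\sigma .$$
The function $\Psi$ has properties (i)–(iii) of Lemma 3, with $F$ in place of $R_\Gamma$. By (8), the required net has logarithmic size $O(L^2N^{-\varepsilon})=o(L^2)$.

The proofs of Propositions 5 and 6 and of Sec. 2.4 therefore carry over. They give the same upper and lower bounds for $Y$, with entropy $\max\{S(\nu):\nu\in\mathcal M,\ F(\nu)=y\}$. We evaluate this in three ranges.

- For $y\ge\sqrt{p_0}$, the inequality $R\ge F^2$ bounds it by $s(y^2)$. The measures of Sec. 4 attain this value.
- For $6/\pi^2\le y\le\sqrt{p_0}$, take $t\in[0,1]$ with $p(t)=y^2$. The formula for $\mathcal U'$ gives $\mathcal U\le\mathcal U(0)+V_t$ on the whole half-line. So $\nu_t$ maximizes $S$ among measures with the same $\langle z\rangle$ and no larger mean. The value is again $s(y^2)$.
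- For $y<6/\pi^2$, note that $V_1=2\pi z$ does not involve the mean. The maximizer is the dilation of $\nu_1$ with $F=y$, which has mean $\pi^2y/6<1$. The value is $\hat s(1)+\ln(\pi^2y/6)=\ln(\pi^2y/4)-\frac12$.

This function is continuous and unimodal on $(0,1)$, so the upper and lower bounds match. Theorem 5 follows. ∎

## Conclusions and outlook

For the Hilbert–Schmidt measure, the volume of mixed states with a given entanglement reduces to a Coulomb gas for the global spectrum. At fixed global purity $x\in(0,1)$ there are two scales. At speed $L$ only the top eigenvector responds, and the first order transition of pure states persists with its latent heat multiplied by $\sqrt x$. At speed $L^2$ the sea deforms and undergoes the transitions at $p_0$ and $p_c$.

Several questions remain open. Below $p_c$ we have a variational formula but no closed form. Proposition 10 suggests an infinite sequence of further transitions, but we have not proved that each new level produces a singularity of $s$. Nor have we treated prescribed purities that vanish with $N$, or other measures on mixed states. Induced measures of deficient rank are especially interesting, because the symmetrization of Proposition 5 does not apply to them.
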